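# The Prediction Cost of Uniform Null Region Identification in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally sparse estimator of the coefficient function in functional linear regression should predict well and vanish where the true function vanishes. We study when both goals can be met uniformly over a Hölder ball. We require that, with a fixed probability above one half, the estimate be zero at all points at distance $\varepsilon$ or more from the true support. The covariance is known and comparable to a stationary one with spectral density $e^{-2Q}$, where $Q$ satisfies regularity conditions. We prove that the minimax prediction rate survives this requirement for every fixed $\varepsilon$ if and only if $\int_T^{e^T}Q(\omega)\omega^{-2}d\omega\to0$. For the Cauchy and squared exponential covariances, the unconstrained risk is $O(\log n/n)$. For small $\varepsilon$, the constrained risks are $n^{-\Theta(\varepsilon)}$ and $\exp\{-\Theta(\varepsilon)\log n/\log\log n\}$, respectively. In the borderline regime we determine the dependence on $\varepsilon$ with its exact constant.

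*Keywords:* locally sparse estimator, logarithmic integral, minimax lower bound, null region.

## 1 Introduction

Consider independent observations from the functional linear model

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_i$ are copies of a centered process $X$ with covariance operator $\Gamma$, and the errors $e_i\sim N(0,\sigma^2)$ are independent of the $X_i$. An estimate $\hat\beta$ serves two purposes. It predicts new responses, with excess error $\|\hat\beta-\beta\|_\Gamma^2$, where $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$. Its support also tells the analyst which parts of the curve matter. We ask how much predictive accuracy must be given up to make the second use reliable.

Prediction alone is well understood; see Cardot et al. (2003), Crambes et al. (2009), Cardot and Johannes (2010) and Cai and Yuan (2012). It becomes easier as $X$ becomes smoother. Estimators that vanish on subintervals were developed by James et al. (2009) and Zhou et al. (2013). Hall and Hooker (2016) and Guan et al. (2020) treated supports consisting of one interval.

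Our starting point is the SLoS estimator of Lin et al. (2015), which combines a roughness penalty with a functional SCAD penalty. Their Theorem 2 states that it is consistent in $\|\cdot\|_\Gamma$. Their Theorem 3 states that it identifies the null region up to any fixed tolerance $\varepsilon$. Both concern a fixed $\beta$, and neither restricts the spectrum of $\Gamma$. A natural strengthening would give the minimax rate in the first theorem, and would make the exact zeros in the second hold simultaneously in $t$ and uniformly in $\beta$. We determine when any estimator can do this.

Conflicts between selection and estimation are known for scalar covariates. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection inflates the maximal risk by an unbounded factor. In fixed dimension, that factor is bounded if a fixed error probability is allowed. Song and Cheng (2023) related false discoveries to estimation rates in sparse high-dimensional models. Our error criterion is the continuous version of the $\delta$-familywise error rate of Chevalier et al. (2021), who constructed procedures controlling it.

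The obstruction found here occurs with both the error probability and the tolerance fixed, and with $\Gamma$ injective. When $X$ is very smooth, coefficient functions with well separated supports can give almost the same regression functional. The data then show that $X$ matters without showing where. For the squared exponential covariance and small $\varepsilon$, this turns a nearly parametric rate into one slower than every power of $n$. Within the regular classes of spectral densities in Section 3, we give a necessary and sufficient condition for the rate to be preserved. It is a slight weakening of Krein's (1945) condition that a stationary process not be determined by its past.

Section 2 defines the problem and two estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Honest Local Sparsity

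Fix $p,L>0$ and let $\mathcal B=\{\beta:\|\beta\|_{C^p[0,1]}\le L\}$ be a Hölder ball. Write $A^\varepsilon=\{t:\operatorname{dist}(t,A)<\varepsilon\}$, with $\emptyset^\varepsilon=\emptyset$. Fix $\alpha\in(0,1/2)$. An estimator with values in $L^2[0,1]$, possibly randomized, is *$\varepsilon$-honest* if

$$\mathbb P_\beta\{\operatorname{supp}\hat\beta\subset(\operatorname{supp}\beta)^\varepsilon\}\ge1-\alpha\quad\text{for all }\beta\in\mathcal B.\tag{2}$$

We compare the risks

$$r_n=\inf_{\hat\beta}\sup_{\beta\in\mathcal B}\mathbb E_\beta\|\hat\beta-\beta\|_\Gamma^2,\qquad R_n(\varepsilon)=\inf_{\hat\beta\ \varepsilon\text{-honest}}\ \sup_{\beta\in\mathcal B}\mathbb E_\beta\|\hat\beta-\beta\|_\Gamma^2.$$

Estimators may depend on $\mathcal B$, $\sigma$ and the law of $X$. Lower bounds on $R_n(\varepsilon)$ therefore cover SLoS under every tuning rule that satisfies (2).

### 2.2 A Thresholding Estimator

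Let $\tilde\beta$ have maximal risk at most $2r_n$. By projecting in $\|\cdot\|_\Gamma$, we may assume $\tilde\beta\in\mathcal B$. Let $\chi_1,\dots,\chi_J\ge0$ be smooth functions that sum to one on $[0,1]$. Define

$$\hat\beta=\sum_{j=1}^J\chi_j\tilde\beta\;\mathbf 1\{\|\chi_j\tilde\beta\|_\Gamma>s\}.\tag{3}$$

**Proposition 1.** *Suppose each $\operatorname{supp}\chi_j$ has diameter less than $\varepsilon$, and $\|\chi_jf\|_\Gamma\le K\|f\|_\Gamma+\kappa$ for all $j$ and all $f\in2\mathcal B$. With $s=K(2r_n/\alpha)^{1/2}+\kappa$, the estimator (3) is $\varepsilon$-honest and has maximal risk at most $4r_n+2J^2s^2$.*

### 2.3 A Sample-Splitting Estimator

The bound in Proposition 1 contains the product $K^2r_n$. To locate the exact threshold we need the sum $r_n+K^2/n$. In the borderline regime the following procedure achieves this. The functions $\chi_j$, the intervals $U_j$ and the level $s$ are specified in Section A.4.

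*Step 1.* Compute $\tilde\beta$ from half of the sample. Put $g=\Gamma\tilde\beta/\|\tilde\beta\|_\Gamma$, with $g=0$ if $\tilde\beta=0$.

*Step 2.* Put $v_j=(\Gamma+n^{-1})^{-1}(\chi_jg)$. Let $Z_j$ be the average of $Y_i\langle X_i,v_j\rangle$ over the other half.

*Step 3.* If $\max_j|Z_j|\le s$, return zero. Otherwise take the first $j$ with $|Z_j|>s$, and return a function supported in $U_j$ that is within $1/n$ of $\tilde\beta$ in $\|\cdot\|_\Gamma$.

This procedure is a device for proving sharpness and is not intended for data analysis.

## 3 Theoretical Properties

Extend functions on $[0,1]$ by zero, and write $\mathcal Ff(\omega)=\int f(t)e^{-i\omega t}dt$. Let $Q$ be even, continuous and strictly increasing on $[0,\infty)$, with $Q(0)=0$ and $\int e^{-2Q}<\infty$. Put $\|f\|_Q^2=\int|\mathcal Ff|^2e^{-2Q}$. We assume throughout:

**(C1)** $X$ is Gaussian, or $\|X\|_2$ is almost surely bounded by a constant.

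**(C2)** The norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_Q$ are equivalent on $L^2[0,1]$.

Condition (C2) holds for a stationary process with spectral density comparable to $e^{-2Q}$. It implies that $\Gamma$ is injective. We consider three cases.

- **Case I.** $Q$ is concave on $[0,\infty)$ and $\int_1^\infty Q(\omega)\omega^{-2}d\omega<\infty$.
- **Case II.** $Q$ is concave on $[0,\infty)$ and regularly varying of index one, $Q(\omega)=o(\omega)$, and this integral diverges.
- **Case III.** $Q(\omega)=b|\omega|^\gamma$, with $b>0$ and $\gamma\ge1$.

Convergence of the integral is Krein's condition. Cases I and II together include every concave, regularly varying $Q$ with $Q(\omega)=o(\omega)$. In all statements, $\varepsilon\in(0,1/2)$ is fixed as $n\to\infty$.

In Case I, honesty costs at most a constant factor.

**Theorem 1.** *In Case I, $R_n(\varepsilon)\asymp r_n$. The rate is attained by an estimator of the form (3) that also satisfies $\mathbb P_\beta\{\operatorname{supp}\beta\subset(\operatorname{supp}\hat\beta)^\varepsilon\}\to1$ for each $\beta\in\mathcal B$.*

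In Case II, define $y_n(\varepsilon)$ for large $n$ by

$$\frac2\pi\int_{y_n(\varepsilon)}^{\log n}\frac{Q(\omega)}{\omega^2}\,d\omega=\varepsilon.\tag{4}$$

**Theorem 2.** *In Case II, $r_n\asymp Q^{-1}(\log n)/n$. For every $\delta\in(0,\varepsilon)$ there is a constant $C$ such that, for all large $n$,*

$$\frac{e^{y_n(\varepsilon+\delta)}}n\le R_n(\varepsilon)\le Cr_n+\frac{e^{y_n(\varepsilon-\delta)}}n.$$

In Case III, put $d_n=\log n$ if $\gamma=1$, and $d_n=\log n/\log\log n$ if $\gamma>1$.

**Theorem 3.** *In Case III, $r_n=O(\log n/n)$.*

*(i) There are $\varepsilon_0,c,C>0$, depending only on $b$ and $\gamma$, such that for each $\varepsilon\le\varepsilon_0$ and all large $n$,*

$$e^{-C\varepsilon d_n}\le R_n(\varepsilon)\le e^{-c\varepsilon d_n}.$$

*(ii) For each $\varepsilon<1/2$ there is $c'>0$ such that $R_n(\varepsilon)\ge n^{-1+c'}$ for all large $n$.*

The three theorems combine into one criterion.

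**Corollary 1.** *In each of Cases I–III, let*

$$\varepsilon_*=\frac2\pi\limsup_{T\to\infty}\int_T^{e^T}\frac{Q(\omega)}{\omega^2}\,d\omega\in[0,\infty].$$

*The ratio $R_n(\varepsilon)/r_n$ is bounded if $\varepsilon>\varepsilon_*$ and unbounded if $\varepsilon<\varepsilon_*$. In particular, it is bounded for every $\varepsilon\in(0,1/2)$ if and only if $\varepsilon_*=0$.*

The analytic tools come from the theory of quasi-analytic functions. The cutoffs are convolution products in the manner of Ingham (1934). The lower bound in Theorem 2 uses the kernels of Hirschman and Widder (1955). Truncated logarithmic integrals such as (4) go back to Hirschman (1950), and related quantitative uniqueness results are in Nazarov et al. (2004).

## 4 Examples

The table lists some consequences. Its last two rows require small $\varepsilon$.

| Covariance or exponent $Q$ | Case | $R_n(\varepsilon)$ |
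|---|---|---|
| Matérn, including Ornstein–Uhlenbeck | I | $\asymp r_n$ |
| $Q(\omega)=\omega^\gamma$, $0<\gamma<1$ | I | $\asymp r_n$ |
| $Q(\omega)=b\omega/\log(e^2+\omega)$ | II | $n^{-1}\exp\{(\log n)^{\exp(-\pi\varepsilon/(2b))+o(1)}\}$ |
| Cauchy, $\{1+(s-t)^2/\ell^2\}^{-1}$ | III | $n^{-\Theta(\varepsilon)}$ |
| Squared exponential, $e^{-(s-t)^2/\ell^2}$ | III | $\exp\{-\Theta(\varepsilon)\log n/\log\log n\}$ |

For the third row, (4) gives $\log y_n(\varepsilon)/\log\log n\to e^{-\pi\varepsilon/(2b)}$, and we let $\delta\downarrow0$ in Theorem 2. The unconstrained risk there has order $\log n\log\log n/n$.

Every row is realized by a bounded process, as Lin et al. (2015) assume. Take $X(t)=\sqrt2\cos(Wt+U)$, where $U$ is uniform on $[0,2\pi]$, and $W$ is independent of $U$ with density proportional to $e^{-2Q}$.

The last row has a direct consequence for existing methods. Suppose an estimator has maximal prediction risk $O(n^{-c})$ for some $c>0$. Then, for small $\varepsilon$, its worst-case probability of being nonzero outside $(\operatorname{supp}\beta)^\varepsilon$ has lower limit at least $1/2$. This does not contradict statements made for a fixed $\beta$, since the unfavorable functions change with $n$.

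## 5 Concluding Remarks

Smoothness of the covariate helps prediction and hinders localization. For the spectral densities considered here, a truncated logarithmic integral decides whether one estimator can do both uniformly well.

Several questions remain. We have not matched the constants in Theorem 3(i), and we have not treated $\varepsilon=\varepsilon_*$ or tolerances that shrink with $n$. Our upper bounds use $\Gamma$. We also do not know whether some tuning of SLoS attains the rate in Theorem 1 under (2).

## Appendix: Proofs

### A.1 Preliminaries

Constants $c,C>0$ do not depend on $n$ and may change between occurrences. Put $k_0=\lceil p\rceil$, so that $\|f\|_{C^p}\le C\int(1+|\omega|)^{k_0}|\mathcal Ff|$. Condition (C1) gives

$$\mathbb E_\beta\,Y^2\langle X,v\rangle^2\le C\|v\|_\Gamma^2,\qquad\beta\in\mathcal B.\tag{5}$$

In Cases I and II, $Q$ is subadditive, so Young's inequality gives

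$$\|\chi f\|_Q\le\|f\|_Q\int|\mathcal F\chi|\,e^{Q}.\tag{6}$$

For $h\le1$, let $B_{m,h}$ be the B-spline density with $\mathcal FB_{m,h}(\omega)=\operatorname{sinc}(h\omega/m)^m$, where $\operatorname{sinc}x=\sin x/x$. It is even and supported in $[-h,h]$. Its transform is at least $1/2$ on $[-1,1]$, so $\|B_{m,h}\|_Q\ge c$. Also,

$$|\mathcal FB_{m,h}(\omega)|\le e^{-m}\ \ (|\omega|\ge em/h),\qquad\int|\omega|^j|\mathcal FB_{m,h}|\le4(m/h)^{j+1}\ \ (j\le m-2).\tag{7}$$

An *$h$-partition* is a finite family of nonnegative smooth functions $\zeta_j$ that sum to one on $[-1,2]$, each supported in an interval of length $h$. After convolution with a probability measure on $[-1,1]$, they sum to one on $[0,1]$.

**Lemma 1.** *Suppose $\beta_0,\beta_1\in\mathcal B$ have supports more than $2\varepsilon$ apart, and $\sqrt n\|\beta_0-\beta_1\|_\Gamma\le\sigma(1-2\alpha)$. Then $R_n(\varepsilon)\ge(1/2-\alpha)\|\beta_0\|_\Gamma^2$.*

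*Proof.* The Kullback–Leibler divergence between the two laws is $n\|\beta_0-\beta_1\|_\Gamma^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/2-\alpha$. Under $\beta_0$, an honest estimator is therefore supported in both $(\operatorname{supp}\beta_0)^\varepsilon$ and $(\operatorname{supp}\beta_1)^\varepsilon$ with probability at least $1-2\alpha-(1/2-\alpha)$. These sets are disjoint, so $\hat\beta=0$ on that event. ∎

**Lemma 2.** *In all cases $r_n\to0$. In Case II, $r_n\asymp Q^{-1}(\log n)/n$. In Case III, $r_n=O(\log n/n)$.*

*Proof.* Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Gamma$, in decreasing order. For $j\le J$, estimate $\langle\beta,\phi_j\rangle$ by the average of $Y_i\langle X_i,\phi_j\rangle/\lambda_j$. By (5), $r_n\le C(J/n+\lambda_{J+1})$ for every $J$, so $r_n\to0$.

If $\|f\|_2=1$ and $f$ is orthogonal to the polynomials of degree below $J$, then $|\mathcal Ff(\omega)|\le|\omega|^J/J!\le e^{-J}$ for $|\omega|\le J/e^2$. The min–max principle and Plancherel's identity give

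$$\lambda_{J+1}\le C\{e^{-2J}+e^{-2Q(J/e^2)}\}.$$

The choice $J=\lceil\log n+e^2Q^{-1}(\log n)\rceil$ proves both upper bounds.

For the lower bound in Case II, fix a nonzero $\zeta\in C_c^\infty(0,1)$. Let $V$ be spanned by $\zeta(Jt-j)$, $0\le j<J$. On $V$ we have $\|f'\|_2\le CJ\|f\|_2$, so at least half the mass of $|\mathcal Ff|^2$ lies in $|\omega|\le C_1J$. Hence

$$\|f\|_{C^p}\le CJ^{k_0+1}e^{Q(C_1J)}\|f\|_\Gamma,\qquad f\in V.$$

Take $J=\lfloor Q^{-1}(\tfrac18\log n)/C_1\rfloor\asymp Q^{-1}(\log n)$ and a $\Gamma$-orthonormal basis $f_1,\dots,f_J$ of $V$. For large $n$, all functions $\sigma n^{-1/2}\sum_j\pm f_j$ belong to $\mathcal B$. Changing one sign gives divergence $2$. Assouad's lemma (Tsybakov, 2009) yields $r_n\ge cJ/n$. ∎

**Lemma 3.** *In Case II, fix $\theta>0$ and put $a_k=Q^{-1}(\theta k)$. Then $a_k/k\to\infty$, and $a_k\le k^2$ for large $k$.*

*(i) As $u\to\infty$, we have $\int_u^{Cu}Q(\omega)\omega^{-2}d\omega\to0$ for each $C>1$. Uniformly in $v\ge u$,*

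$$\sum_{k=u}^va_k^{-1}=\theta^{-1}\int_u^vQ(\omega)\omega^{-2}d\omega+o(1).$$

*(ii) If $\varphi$ is continuous with compact support in $(0,\infty)$, then as $\omega\to\infty$,*

$$\frac{\sum_k\varphi(\omega/a_k)}{Q(\omega)}\to\frac1\theta\int_0^\infty\frac{\varphi(x)}{x^2}dx,\qquad\frac{\sum_k\log(1+\omega^2/a_k^2)}{Q(\omega)}\to\frac\pi\theta.$$

*Proof.* The function $\eta(\omega)=Q(\omega)/\omega$ is slowly varying and decreases to zero. This gives the growth statements and the first part of (i). Comparison with an integral and integration by parts give

$$\sum_{k=u}^va_k^{-1}=\theta^{-1}\int_{a_u}^{a_v}\frac{dQ(\omega)}\omega+o(1)=\theta^{-1}\int_{a_u}^{a_v}\frac{\eta(\omega)}\omega d\omega+o(1).$$

Put $x=a_u/u=\theta/\eta(a_u)\to\infty$. Potter's bound gives $\eta(u)\le2x^{1/2}\eta(a_u)=2\theta x^{-1/2}$ for large $u$. Thus $\int_u^{a_u}\eta(\omega)\omega^{-1}d\omega\le2\theta x^{-1/2}\log x\to0$. The same holds at $v$, which proves (i).

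Let $\mathcal N(r)=\lfloor Q(r)/\theta\rfloor$ count the $a_k\le r$. For each $x>0$ we have $\mathcal N(x\omega)/Q(\omega)\to x/\theta$. The first limit in (ii) follows by vague convergence and the substitution $x\mapsto1/x$. For the second, write

$$\sum_k\log(1+\omega^2/a_k^2)=2\int_0^\infty\frac{\mathcal N(x\omega)}{x(1+x^2)}dx.$$

For $x\ge1$, concavity gives $\mathcal N(x\omega)/Q(\omega)\le x/\theta$. For $x\le1$, the ratio is zero if $x\omega<a_1$, and is otherwise at most $Cx^{1/2}$ by Potter's bound. Dominated convergence applies. ∎

Divergence of the integral in Case II and Lemma 3(i) imply

$$y_n(\varepsilon)\to\infty,\qquad y_n(\varepsilon)=o(\log n),\qquad y_n(\varepsilon')=o(y_n(\varepsilon))\ \text{ for }\varepsilon'>\varepsilon.\tag{8}$$

### A.2 Proofs of Proposition 1 and Theorem 1

By Markov's inequality, $\|\tilde\beta-\beta\|_\Gamma^2\le2r_n/\alpha$ with probability at least $1-\alpha$. On this event, every $j$ with $\chi_j\beta=0$ is discarded in (3). Each retained support then meets $\operatorname{supp}\beta$, which gives (2). We always have $\|\hat\beta-\tilde\beta\|_\Gamma\le Js$. This proves Proposition 1.

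In Case I, put $a_k=Q^{-1}(k)$. Then

$$\sum_{k\ge2}a_k^{-1}\le\int_1^\infty\frac{dq}{Q^{-1}(q)}=\int_0^\infty\frac{(Q(\omega)-1)_+}{\omega^2}d\omega<\infty.$$

Choose $u$ with $e\sum_{k\ge u}a_k^{-1}\le\varepsilon/4$. Let $\nu$ be the convolution of the uniform laws on $[-e/a_k,e/a_k]$, $k\ge u$. Each factor of $\mathcal F\nu(\omega)$ with $a_k\le|\omega|$ has modulus at most $1/e$. Hence $|\mathcal F\nu|\le e^{u-Q}$.

Take an $\varepsilon/3$-partition and put $\chi_j=\zeta_j*\nu$. By (6), Proposition 1 applies with $\kappa=0$ and with $K,J$ independent of $n$. So $r_n\le R_n(\varepsilon)\le Cr_n$.

Now fix $\beta$. Since $s\to0$ and $\Gamma$ is injective, all $j$ with $\chi_j\beta\ne0$ are retained with probability tending to one. The supports of these $\chi_j$ cover $\operatorname{supp}\beta$. Each meets $\operatorname{supp}\hat\beta$ when retained, because $|\hat\beta|\ge\chi_j|\tilde\beta|$. This proves the last assertion. ∎

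### A.3 The Lower Bounds in Theorems 2 and 3(ii)

We move a bump a fixed distance in either direction while hardly changing its regression functional.

**Lemma 4.** *Let $a_k$ be an increasing sequence with $\inf_ka_k/k>0$ and*

$$\int\prod_{k\ge1}(1+\omega^2/a_k^2)\,e^{-2Q(\omega)}d\omega<\infty.\tag{9}$$

*For each $\tau'>\varepsilon$ there are $c_0,c>0$ with the following property. Put $N=\lfloor c_0\log n\rfloor$. If $u=u_n\to\infty$ and $\sum_{k=u}^Na_k^{-1}\ge\tau'$, then for large $n$,*

$$nR_n(\varepsilon)\ge c\min(e^{ca_u},n^{1/4}).$$

*Proof.* Choose $\tau\in(\varepsilon,\min(\tau',1/2))$, and $h>0$ with $\varepsilon<\tau-h$ and $\tau+h<1/2$. Let $E_k$ be independent standard exponential variables. Put

$$S=\sum_{k=u}^NE_k/a_k,\qquad\Pi(z)=\prod_{k=u}^N(1+z/a_k),\qquad\psi=B_{N+k_0+2,\,h}.$$

Let $\mu=\mathbb ES\ge\tau'$. For $\lambda>0$, the inequality $\log(1+x)\ge x-x^2/2$ gives

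$$\mathbb P(S\le\tau)\le\exp\{-\lambda(\mu-\tau)+\lambda^2\mu/(2a_u)\}.$$

Optimizing in $\lambda$ yields $\mathbb P(S\le\tau)\le e^{-c_1a_u}$, where $c_1=(\tau'-\tau)^2/(2\tau')$.

The density $\rho$ of $S$ has transform $1/\Pi(i\omega)$. Thus $\Pi(D)\rho$ is the unit mass at zero, where $D$ denotes differentiation. The distribution $\Pi(D)(\rho\mathbf 1_{[\tau,\infty)})$ vanishes on both sides of $\tau$. Consequently the function

$$\psi_+=\Pi(D)(\rho\mathbf 1_{[\tau,\infty)})*\psi=\psi-(\rho\mathbf 1_{[0,\tau)})*\Pi(D)\psi$$

is supported in $[\tau-h,\tau+h]$. The second expression gives

$$|\mathcal F\psi_+(\omega)-\mathcal F\psi(\omega)|\le e^{-c_1a_u}|\Pi(i\omega)|\,|\mathcal F\psi(\omega)|.\tag{10}$$

Put $\psi_-(t)=\psi_+(-t)$. By (9), (10) and symmetry, $\|\psi_\pm-\psi\|_Q\le Ce^{-c_1a_u}$. In particular, $\|\psi_+\|_Q\ge c$ for large $n$.

To bound the Hölder norms, pair each factor of $\Pi(i\omega)$ with one sinc factor of $\mathcal F\psi$. The $k$th pair has modulus at most $1+(N+k_0+2)/(ha_k)\le CN/k$. The product of these bounds is at most $(CN)^N/N!\le e^{CN}$. At least $k_0+2$ sinc factors remain, so (10) gives $\|\psi_\pm\|_{C^p}\le e^{CN}$. Choose $c_0$ so that this is at most $n^{1/4}$.

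Finally, let

$$A=n^{-1/2}\min(e^{c_1a_u/2},n^{1/8}),\qquad\beta_\pm(t)=A\psi_\pm(t-1/2).$$

For large $n$ these functions belong to $\mathcal B$. Their supports lie in $[0,1]$ and are more than $2\varepsilon$ apart. By (C2), $\sqrt n\|\beta_+-\beta_-\|_\Gamma\to0$ and $\|\beta_+\|_\Gamma\ge cA$. Lemma 1 completes the proof. ∎

*Lower bound in Theorem 2.* Choose $\theta>\pi/2$ with $\pi(\varepsilon+\delta)/(2\theta)>\varepsilon$, and put $a_k=Q^{-1}(\theta k)$. Lemma 3(ii) gives (9), because $\pi/\theta<2$ and $Q(\omega)\ge\sqrt\omega$ for large $\omega$. With $u=\lceil y_n(\varepsilon+\delta)\rceil$, Lemma 3(i) and (8) give, for any $c_0>0$,

$$\sum_{k=u}^Na_k^{-1}\to\frac{\pi(\varepsilon+\delta)}{2\theta}>\varepsilon.$$

Lemma 4 applies. Since $a_u/u\to\infty$ and $u=o(\log n)$, its bound exceeds $e^u$ for large $n$. ∎

*Proof of Theorem 3(ii).* Put $a_k=2k/b$. The product formula for $\sinh$ bounds the product in (9) by $e^{\pi b|\omega|/2}$, so (9) holds. Take $u=\lceil e^{-4/b}N\rceil$. Then $\sum_{k=u}^Na_k^{-1}\to2$ and $a_u\asymp\log n$. Apply Lemma 4 with $\tau'=1$. ∎

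### A.4 The Upper Bound in Theorem 2

By (8), applied with $\delta/2$ in place of $\delta$, it suffices to prove for every $\delta\in(0,\varepsilon)$ that

$$R_n(\varepsilon)\le Cr_n+e^{Cu}/n,\qquad u=\lceil y_n(\varepsilon-\delta)\rceil.$$

*The cutoffs.* Choose $\theta<\pi/2$ with $\pi(\varepsilon-\delta)/(2\theta)<\varepsilon-3\delta/4$. Put $a_k=Q^{-1}(\theta k)$ and $N=\lceil\log n\rceil$. Let $\nu$ be the law of $\sum_{k=u}^N\pm a_k^{-1}$, with independent fair signs. By Lemma 3(i), it is supported in $\{|t|\le\varepsilon-3\delta/4\}$ for large $n$. Its transform is $\prod_{k=u}^N\cos(\omega/a_k)$.

Periodization and integration by parts give

$$\int_0^\infty\frac{-\log|\cos x|}{x^2}dx=\int_0^{\pi/2}\frac{-\log\cos x}{\sin^2x}dx=\frac\pi2>\theta.$$

So there is a continuous $\varphi$, supported in some $[1/M,M]$, with $0\le\varphi\le-\log|\cos|$ and $\int\varphi(x)x^{-2}dx>\theta$.

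Put $\Omega=4eN/\delta$. For large $n$ we have $M\Omega\le a_N$. If $Ma_u\le|\omega|\le\Omega$, every $k$ with $\varphi(|\omega|/a_k)\ne0$ therefore lies in $[u,N]$. On this range, Lemma 3(ii) gives $|\mathcal F\nu|\le e^{-(1+c)Q}$. Concavity gives $Q(Ma_u)\le M\theta u$, and hence

$$\int_{-\Omega}^\Omega|\mathcal F\nu|\,e^Q\le2Ma_ue^{M\theta u}+\int e^{-cQ}\le e^{Cu}.$$

Take a $\delta/2$-partition and put $\chi_j=\zeta_j*\nu*B_{N,\delta/4}$. Each $\chi_j$ is supported within distance $\varepsilon-\delta/4$ of a point $t_j$. The number $J$ of cutoffs does not depend on $n$.

Split $\chi_j$ into its frequencies inside and outside $[-\Omega,\Omega]$. Inequality (6) controls the first part. By (7), the second has $L^2$ norm at most $C/n$, so its product with $f$ has Fourier transform bounded by $C\|f\|_2/n$. With $K=e^{Cu}$, we obtain

$$\|\chi_jf\|_\Gamma^2\le K^2\langle(\Gamma+n^{-1})f,f\rangle,\qquad f\in L^2[0,1].\tag{11}$$

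*Step 3 is well defined.* Let $U_j$ consist of the points of $[0,1]$ within $\delta/8$ of the projection of $t_j$ onto $[0,1]$. Every point of $U_j$ is at distance less than $\varepsilon$ from every point of $\operatorname{supp}\chi_j\cap[0,1]$.

We use Levinson's theorem (Koosis, 1988, Chapter VII): a finite complex measure $\mu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty x^{-2}\log|\mu|([x,\infty))\,dx=-\infty$.

Suppose $G\in L^2(e^{-2Q}d\omega)$ is orthogonal to $\mathcal Ff$ for all smooth $f$ supported in $U_j$. The transform of $d\mu=\bar Ge^{-2Q}d\omega$ then vanishes on $U_j$. By the Cauchy–Schwarz inequality, $|\mu|([x,\infty))\le Ce^{-Q(x)/2}$. Hence $G=0$. Taking real parts, we see that smooth functions supported in $U_j$ are dense for $\|\cdot\|_\Gamma$. Step 3 can thus select the first suitable member of a fixed dense sequence.

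*Honesty.* Condition on the first half of the sample, and put $\ell_j=\langle g,\chi_j\beta\rangle$. Since $|\langle g,f\rangle|\le\|f\|_\Gamma$, (11) gives

$$\langle(\Gamma+n^{-1})v_j,v_j\rangle=\langle g,\chi_jv_j\rangle\le K\langle(\Gamma+n^{-1})v_j,v_j\rangle^{1/2}.$$

So $\|v_j\|_\Gamma^2+\|v_j\|_2^2/n\le K^2$. As an estimator of $\ell_j$, the statistic $Z_j$ has bias $-\langle v_j,\beta\rangle/n$. By (5), its variance is at most $CK^2/n$. Therefore $W=\max_j|Z_j-\ell_j|$ satisfies $\mathbb EW^2\le C_2K^2/n$.

Set $s^2=C_2K^2/(\alpha n)$. With probability at least $1-\alpha$ we have $W\le s$. On this event, a selected index has $\ell_j\ne0$. Then $\operatorname{supp}\chi_j$ meets $\operatorname{supp}\beta$, and $U_j\subset(\operatorname{supp}\beta)^\varepsilon$.

*Risk.* If an index is selected, then $\|\hat\beta-\beta\|_\Gamma\le\|\tilde\beta-\beta\|_\Gamma+1/n$. Otherwise $\hat\beta=0$, and

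$$\|\beta\|_\Gamma-2\|\tilde\beta-\beta\|_\Gamma\le\langle g,\beta\rangle=\sum_j\ell_j\le J(s+W).$$

The maximal risk is thus at most $C(r_{\lfloor n/2\rfloor}+K^2/n)$. Lemma 2 gives $r_{\lfloor n/2\rfloor}\asymp r_n$, which completes the proof. ∎

### A.5 Proof of Theorem 3(i)

*Lower bound.* We imitate one bump by a row of bumps on both sides of it. Let $w=\min(1/4,b/e)$, $\varepsilon_0=w/12$, $\Delta=6\varepsilon$ and $M=\lfloor w/\Delta\rfloor\ge w/(12\varepsilon)$. Define the nodes $t_{\pm k}=\pm(k-\frac12)\Delta$ for $1\le k\le M$, and put

$$P(z)=\prod_{k=1}^M(1-z^2/t_k^2).$$

We first show that $|P|$ is bounded below by an absolute constant on the circles $|z-t_k|=\Delta/4$. This is true of $|\cos(\pi z/\Delta)|$. The quotient $\cos(\pi z/\Delta)/P(z)$ is the product of $1-z^2/t^2$ over $t=(l-\frac12)\Delta$, $l>M$. For $z=x+iy$ on one of the circles,

$$|1-z^2/t^2|\le(1-x^2/t^2)\exp\{y^2/(t-|x|)^2\}.$$

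The exponents have sum at most $\frac1{16}\sum_{l\ge0}(l+\frac34)^{-2}$. The quotient is therefore bounded, which proves the claim.

Let $m\ge1$ and $d=2Mm$. For smooth $f$, let $Hf$ be the value at zero of the polynomial of degree below $d$ that matches $f,\dots,f^{(m-1)}$ at all nodes. For such a polynomial $q$, the residues of $q(z)/\{zP(z)^m\}$ sum to zero. Hence

$$Hf=\sum_k\sum_{j<m}c_{kj}\frac{f^{(j)}(t_k)}{j!},\qquad c_{kj}=-\frac1{2\pi i}\oint_{|z-t_k|=\Delta/4}\frac{(z-t_k)^j}{zP(z)^m}dz.$$

Thus $|c_{kj}|\le C^m(\Delta/4)^j$, with $C$ absolute. Define

$$\psi_0=B_{m+k_0+2,\,\varepsilon/3},\qquad\psi_1(t)=\sum_k\sum_{j<m}\frac{(-1)^jc_{kj}}{j!}\psi_0^{(j)}(t-t_k).$$

Their supports lie in $[-1/2,1/2]$ and are at least $7\varepsilon/3$ apart. Put $\Lambda=3(m+k_0+2)/\varepsilon$. By (7), for $m$ sufficiently large,

$$\|\psi_0\|_{C^p}+\|\psi_1\|_{C^p}\le MC^m\Lambda^{k_0+1}e^{\Delta\Lambda/4}\le e^{C_3m},$$

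where $C_3$ is absolute.

The nodes are symmetric, so $\mathcal F\psi_1(\omega)=\mathcal F\psi_0(\omega)\,H[\cos(\omega\,\cdot)]$. The Hermite remainder formula gives $|1-H[\cos(\omega\,\cdot)]|\le(w|\omega|)^d/d!$. Therefore

$$\|\psi_0-\psi_1\|_Q^2\le\frac{w^{2d}}{(d!)^2}\int\omega^{2d}e^{-2b|\omega|^\gamma}d\omega\le\begin{cases}Ce^{-2d},&\gamma=1,\\ C^dd^{-2d(1-1/\gamma)},&\gamma>1.\end{cases}$$

For a suitable $C_4=C_4(b,\gamma)$, the choice $m=\lceil C_4d_n/M\rceil$ makes this at most $1/n$ for large $n$. Lemma 1 then applies to $\beta_i(t)=Le^{-C_3m}\psi_i(t-1/2)$, $i=0,1$, and gives $R_n(\varepsilon)\ge ce^{-2C_3m}$. Since $m\le12C_4\varepsilon d_n/w+1$, the lower bound follows.

*Upper bound.* Put $\Omega=c_2d_n$. We claim that, for small $c_2=c_2(b,\gamma)$ and large $n$,

$$\|\mathcal Ff\|_{L^2(-\Omega,\Omega)}\le n^{1/4}\|f\|_\Gamma+e^{-\Omega},\qquad f\in2\mathcal B.\tag{12}$$

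For $\gamma=1$ this follows from (C2), with $c_2=1/(8b)$.

For $\gamma>1$, put $k=\lceil2e^3\Omega\rceil$, and let $q$ be the Taylor polynomial of $\mathcal Ff$ at zero of degree below $k$. Then $|\mathcal Ff-q|\le2L(e|\omega|/k)^k$. The Chebyshev and Nikolskii inequalities give

$$\sup_{[-\Omega,\Omega]}|q|\le k(2\Omega)^k\|q\|_{L^2(-1,1)}\le Ck(2\Omega)^k\{\|f\|_\Gamma+(e/k)^k\}.$$

Thus $|\mathcal Ff|\le Ck(2\Omega)^k\|f\|_\Gamma+Cke^{-2k}$ on $[-\Omega,\Omega]$. For small $c_2$ we have $(2\Omega)^k\le n^{1/8}$, and (12) follows.

Take an $\varepsilon/3$-partition, and put $m=\lfloor\varepsilon\Omega/(8e)\rfloor$ and $\chi_j=\zeta_j*B_{m,\varepsilon/4}$. By (7), $\mathcal F\chi_j$ has $L^2$ norm at most $Ce^{-m}$ outside $[-\Omega/2,\Omega/2]$. The convolution formula gives

$$|\mathcal F(\chi_jf)(\omega)|\le C\|\mathcal Ff\|_{L^2(-\Omega,\Omega)}+Ce^{-m},\qquad|\omega|\le\Omega/2.$$

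The remaining frequencies contribute at most $Ce^{-b\Omega/2}$ to $\|\chi_jf\|_Q$. Proposition 1 therefore applies with $K=Cn^{1/4}$ and $\kappa=C(e^{-\Omega}+e^{-m}+e^{-b\Omega/2})$. By Lemma 2, for large $n$,

$$R_n(\varepsilon)\le C(n^{-1/2}\log n+\kappa^2)\le e^{-c\varepsilon d_n},$$

where $c$ depends only on $b$ and $\gamma$. ∎

### A.6 Proof of Corollary 1

In Case I, $\varepsilon_*=0$ and Theorem 1 applies. In Case III, $\varepsilon_*=\infty$ and Theorem 3(ii) applies.

In Case II, Lemma 2 gives $c\log n\le nr_n\le C(\log n)^2$. Put $T_n=\log\log n$. The increments of $T_n$ and of $e^{T_n}$ tend to zero, so the upper limit defining $\varepsilon_*$ can be taken along $T_n$.

If $\varepsilon>\varepsilon_*$, choose $\delta$ with $\varepsilon-\delta>\varepsilon_*$. Then $y_n(\varepsilon-\delta)\le T_n$ for large $n$, and Theorem 2 gives $R_n(\varepsilon)\le Cr_n$.

If $\varepsilon<\varepsilon_*$, choose $\delta\in(0,\varepsilon)$ with $\varepsilon+\delta<\varepsilon_*$. Since $\int_{T_n}^{3T_n}Q(\omega)\omega^{-2}d\omega\to0$, we have $y_n(\varepsilon+\delta)\ge3T_n$ for infinitely many $n$. For these $n$, Theorem 2 gives $nR_n(\varepsilon)\ge(\log n)^3$, so $R_n(\varepsilon)/r_n$ is unbounded. ∎

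## References

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107.

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. *Statist. Sinica* 13.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101.

Chevalier, J.-A., Nguyen, T.-B., Thirion, B. and Salmon, J. (2021). Spatially relaxed inference on high-dimensional linear models. arXiv:2106.02590.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.* 37.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. *J. Comput. Graph. Statist.* 29.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. R. Stat. Soc. B* 78.

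Hirschman, I. I. (1950). On the distributions of the zeros of functions belonging to certain quasi-analytic classes. *Amer. J. Math.* 72.

Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Krein, M. G. (1945). On a problem of extrapolation of A. N. Kolmogoroff. *Dokl. Akad. Nauk SSSR* 46.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.

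Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. *Math. Scand.* 95.

Song, Q. and Cheng, G. (2023). Optimal false discovery control of minimax estimators. *Bernoulli* 29.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23.
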